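# The Exact Limiting Regret of Decision-Dependent Contextual Optimization under Overlap and Non-Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when logged data lead to globally optimal decisions in contextual stochastic optimization with decision-dependent uncertainty. Decisions lie in a convex body, outcomes are bounded, the loss is Lipschitz, and the unknown logging density is bounded below. The dependence on the context is arbitrary, while the map from decisions to outcome laws belongs to a known class. Suppose that the class allows decision-independent outcomes, that its other members have uniformly Lipschitz outcome densities bounded above and below, and that the overlap constant is below the ratio of these bounds. We prove that the best worst-case limiting regret of any method then equals a deterministic index, which measures the instability of the optimization problem under perturbations that are small on average. A universally consistent method exists exactly when minimizers can be selected in a well-posed way, and then an estimate-then-optimize method is consistent. Smoothness of unknown magnitude does not suffice, even for a strongly convex loss. Without any noise condition, quasi-convexity of the expected cost does suffice. Under a known sensitivity bound or a convex expected cost, one linear program per decision is enough.

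**Key words:** contextual optimization, prescriptive analytics, decision dependency, universal consistency

## 1 Introduction

A decision maker (DM) observes a context $z$ and wishes to solve

$$\min_{x\in\mathcal X}\ \mathbb E_{y\sim f(\cdot\,;x,z)}[l(x,y)]. \tag{1}$$

The loss $l$ is known. The law of the outcome $y$ is unknown and depends on the decision $x$, as demand depends on price. The DM holds records $\{(z^i,x^i,y^i)\}_{i=1}^N$ produced by an earlier, unknown policy.

When $y$ does not depend on $x$, the problem has a distribution-free solution. Nearest-neighbor averages are consistent for every distribution (Stone 1977), and the resulting weighted sample average approximation (SAA) is asymptotically optimal (Bertsimas and Kallus 2020). No smoothness in the context is needed.

The paper *Tackling Decision Dependency in Contextual Stochastic Optimization*, cited below as [CGD], seeks a general nonparametric method for (1). Its contextual gradient descent algorithm is inexpensive, but its error bounds retain a term proportional to the sensitivity $\varepsilon$ of the outcome law to the decision. Its statistical guarantee also requires a twice differentiable density for the logged decisions and contexts. This leaves a basic question. *What must the DM know about the effect of decisions for some method to approach the global optimum, whatever the effect of the context?*

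The following example shows the difficulty. Suppose a narrow band of prices performed unusually well in the logs. The band may be good for everyone. Alternatively, a small and scattered group of customers may buy at any price and may often have been offered this band. The context records membership in this group, so there is no hidden confounder. However, the DM cannot tell how much data are needed to resolve the group.

We show that this ambiguity determines exactly what can be learned. Call the map from decisions to outcome laws a *response*. In the limit, the data reveal the response up to an error that is small *on average over decisions*, and the size of this error is unknown. Under the assumptions of Section 2, no method has a smaller worst-case limiting regret than fixed rules applied to such an approximation.

### 1.1 Contributions

All results assume a compact convex decision set, bounded outcomes, a Lipschitz loss and overlap (Assumptions 1 and 2).

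**An exact characterization.** We associate an instability index $\Gamma(\mathcal F)$ with each class $\mathcal F$ of responses. Its definition involves no samples, contexts or logging policies. Under a non-degeneracy condition (Assumption 3), it equals the best worst-case limiting regret over all methods (Theorems 1 and 2). The class need not be convex, compact or smooth. The main work is the converse, which turns an arbitrary learning method into a fixed selection rule.

**Global optimality by linear programming.** If a bound on $\varepsilon$ is known, one linear program built from weighted-SAA values has regret tending to zero (Theorem 3). Neither convexity nor smoothness of the logging density is required. A second linear program does the same for convex expected costs with no bound on $\varepsilon$.

**The role of common assumptions.** Quasi-convexity of the expected cost permits consistency. Under Assumption 3, finite but unknown sensitivity does not: every method has worst-case limiting regret at least one quarter of a regret bound that is available without data (Corollaries 1 and 2). For objectives in dimension at least two, the absence of spurious stationary points does not suffice either (Corollary 3).

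### 1.2 Applications

**Price-setting newsvendor.** Suppose demand varies continuously and decreases stochastically with price, and the logs cover a price range that starts between salvage value and unit cost. Then the jointly optimal price and order quantity can be learned without any bound on price sensitivity (Example 2).

**Design of logs.** If the logging density is stored with each record, every continuous response can be optimized consistently (Proposition 1). Under Assumption 3, $\Gamma(\mathcal F)$ is therefore the exact worst-case limiting cost of not storing it.

### 1.3 Literature Review

**Contextual optimization with decision dependency.** Bertsimas and Kallus (2020) introduced weighted SAA for (1) and proved asymptotic optimality under regularity conditions. Bertsimas and McCord (2018) added uncertainty penalties and assumed that the expected cost is jointly Lipschitz in decision and context. Sun and Yu (2026) gave exact mixed-integer formulations and consistency results for regression models with additive errors. The analysis in [CGD] builds on performative prediction (Perdomo et al. 2020). These works give sufficient conditions for particular methods. Ours is a necessary and sufficient condition over all methods, with no regularity in the context.

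**Limits of observational data.** Robins and Ritov (1997) showed that fine-scale dependence on covariates prevents *uniformly* consistent estimation of treatment effects; see also Aronow et al. (2021). Shah and Peters (2020) proved a related result for conditional independence tests. Boeken et al. (2026) and Sutherland (2026) obtained pointwise impossibility results for such tests. Sutherland's paper is the closest to ours in technique, and the oscillation step of Lemma EC.3 follows its argument. An impossibility proof needs one bad distribution. To obtain the exact regret when minimizers need not be unique, we must choose compatible decisions for all responses at once.

**Stability and learnability.** Topological criteria for testability appear in Dembo and Peres (1994), and Maclaren and Nicholson (2019) relate causal estimability to well-posedness. Our converse resembles the theorem of Bakushinskii (1984) that an ill-posed problem cannot be regularized without knowing the noise level. Here the sample size is known, and the unknown quantity is the scale on which the context acts. The marking step in our proof adapts the jump inversion idea of Friedberg (1957); see Brattka (2018) for its connection with limits. Trees of open covers are a classical tool for set-valued selections (Michael 1959).

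### Organization

Section 2 defines the model and the index. Section 3 gives the algorithms and the main theorems, Section 4 applies them, and Section 5 concludes. Proofs are in the E-Companion.

### Preliminaries

For a compact metric space $E$, let $\mathcal P(E)$ be the set of probability measures on $E$ with the weak topology. This space is compact and metrizable. We write $W_1$ for the earth mover's distance, $\mathrm{TV}$ for total variation distance, and $|S|$ for the Lebesgue measure of $S\subset[0,1]$. A function is quasi-convex if its sublevel sets are convex. We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

## 2 Problem Setting and the Instability Index

### 2.1 Problem Setting and Assumptions

ASSUMPTION 1 **(Bounded ranges and Lipschitz loss).** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. Outcomes lie in a compact set $\Omega\subset\mathbb R^{d_y}$, and*
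$$|l(x,y)-l(x',y')|\le L_1\|x-x'\|+L_2\|y-y'\|.$$

Let $\lambda$ be the uniform distribution on $\mathcal X$. A *response* is a continuous map $f:\mathcal X\to\mathcal P(\Omega)$. A constant response describes a decision-independent outcome. The expected cost and the regret under $f$ are

$$g_f(x)=\int l(x,y)\,f(dy;x),\qquad r_f(x)=g_f(x)-\min_{\mathcal X}g_f .$$

Both are continuous. For $\alpha\in\mathcal P(\mathcal X)$, put $r_f(\alpha)=\int r_f\,d\alpha$.

The DM's prior knowledge is a nonempty class $\mathcal F$ of responses. An *instance* consists of:

- a law for the context $z\in\mathbb R^{d_z}$, where $d_z\ge1$;
- a logging density $\pi(x\mid z)$ with respect to $\lambda$;
- a response $f_z\in\mathcal F$ for each $z$.

The maps $\pi(x\mid z)$ and $f_z(x)$ are only required to be Borel in $(x,z)$. Records are independent. Each is generated by drawing $z$, then $x\sim\pi(\cdot\mid z)$, then $y\sim f_z(x)$.

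ASSUMPTION 2 **(Overlap).** *Every instance satisfies $\pi(x\mid z)\ge\kappa$ for a constant $\kappa\in(0,1]$.*

A *method* $M$ is a sequence of measurable, possibly randomized rules. The $N$th rule maps $N$ records and a fresh context $z$ to a decision $\hat x_N$. A method may depend on $l$, $\mathcal F$ and $\kappa$. Its *limiting regret* is

$$R(M)=\sup_{\text{instances}}\ \limsup_{N\to\infty}\ \mathbb E\big[r_{f_z}(\hat x_N)\big]. \tag{2}$$

We call $M$ *universally consistent for $\mathcal F$* if $R(M)=0$. The instance is fixed before $N$ grows, so no uniform rate is demanded.

The next assumption is used only for converse results. Fix a probability measure $\nu$ with support $\Omega$ and constants $0<c\le1\le C<\infty$ and $0\le K<\infty$. Let $\mathcal Q$ be the set of laws with a $K$-Lipschitz $\nu$-density taking values in $[c,C]$.

ASSUMPTION 3 **(Non-degeneracy).**

*(a) Every non-constant $f\in\mathcal F$ takes its values in $\mathcal Q$.*

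*(b) $\mathcal F$ contains every constant response that has a $\nu$-density.*

*(c) $\kappa<c/C$.*

For finite $\Omega$, part (a) says that outcome probabilities are bounded away from zero. Part (b) allows some contexts to be unaffected by the decision. If methods must work for every positive overlap constant, part (c) can be dropped, because our algorithms do not use $\kappa$.

### 2.2 Weighted-SAA Estimation

We measure the distance between responses by averaging over decisions:

$$D(f,h)=\int_{\mathcal X}W_1\big(f(x),h(x)\big)\,\lambda(dx). \tag{3}$$

This is a metric on responses. It is separable because it is dominated by the uniform metric. We write $f_k\to f$ for convergence in $D$, and we also use (3) for discontinuous maps.

Given nonnegative weights $w^i(x,z)$ that sum to one, define

$$\hat f_{N,z}(x)=\sum_{i=1}^N w^i(x,z)\,\delta_{y^i}.$$

We call the weights *consistent* if, for every instance and every bounded Borel $\varphi$,

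$$\mathbb E\Big|\sum_i w^i(x,z)\varphi(y^i)-\int\varphi(y)\,f_z(dy;x)\Big|\to0, \tag{4}$$

where $(x,z)$ is a fresh draw from the logging distribution.

The $k$-nearest-neighbor weights satisfy (4) when $k\to\infty$ and $k/N\to0$ (Stone 1977; Györfi et al. 2002, Theorem 6.1). Distance ties have probability zero here, since $x$ has a conditional density. Any consistent weights may be used below.

### 2.3 Well-Posed Selections

DEFINITION 1 (INSTABILITY INDEX). A *selection* is any map $A:\mathcal F\to\mathcal P(\mathcal X)$. Its instability is

$$\gamma(A)=\sup\Big\{\limsup_{k\to\infty}r_f\big(A(f_k)\big):\ f,f_k\in\mathcal F,\ f_k\to f\Big\}.$$

The selection is *well posed* if $\gamma(A)=0$. The *instability index* of the class is $\Gamma(\mathcal F)=\inf_A\gamma(A)$.

Thus a selection is given an approximate response and is judged under the true one. Constant sequences are allowed, so a well-posed selection is supported on exact minimizers. If every $g_f$ has a unique minimizer, a well-posed selection exists exactly when that minimizer is a $D$-continuous function of $f$.

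## 3 Algorithm Design and Convergence Analysis

### 3.1 Estimate, Project and Select

Fix a $D$-dense sequence $h_1,h_2,\dots$ in $\mathcal F$.

**Algorithm 1** Estimate, Project and Select

**Input:** records, context $z$, selection $A$.

1. Compute $\hat f_{N,z}$.
2. Let $\hat h_N$ be the first minimizer of $D(h_j,\hat f_{N,z})$ among $h_1,\dots,h_N$.
3. Output $\hat x_N\sim A(\hat h_N)$.

THEOREM 1 **(Achievability).** *Under Assumptions 1 and 2, for every class $\mathcal F$ and every selection $A$, Algorithm 1 with consistent weights has limiting regret at most $\gamma(A)$.*

### 3.2 Optimality over All Methods

A general method has much more freedom than Algorithm 1. It can weaken its regularization as $N$ grows, estimate the logging policy, penalize poorly covered decisions, and validate on held-out data. Our main result shows that this freedom does not lower the best limiting regret.

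THEOREM 2 **(Exact limiting regret).** *Under Assumptions 1–3, for every method $M$ and every $\eta\in(0,1)$, there is a selection $A$ with*

$$\gamma(A)\le\frac{R(M)}{1-\eta}. \tag{5}$$

*Consequently:*

*(i) $\inf_M R(M)=\Gamma(\mathcal F)$.*

*(ii) A universally consistent method exists if and only if $\mathcal F$ has a well-posed selection.*

*Inequality (5) remains true if the supremum in (2) is restricted to instances with $z$ uniform on $[0,1]^{d_z}$ and at most one distinct non-constant response.*

*Proof sketch: We use instances in which a fraction at least $1-\eta$ of the contexts share one response, and the rest ignore the decision. Two operations are available. First, any $D$-small change of the shared response can be made together with a small change of the logging density. Second, at any given sample size, such a change can be imitated by keeping the old response and adding a few finely scattered decision-independent contexts.*

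*We arrange instances in a tree whose branches converge to responses. At depth $j$ we ask whether a small modification can put the law of the method's output into the $j$th basic open set at some sample size $N\ge j$. If so, we make that modification and protect it from later changes. If not, the second operation shows that no later change can do so. The limiting behavior of the method is thus decided at finite depths. This yields a selection whose limits along $f_k\to f$ are limiting outputs of the method on a single instance with shared response $f$.*

Statement (ii) needs the multiplicative form of (5), because the infimum in (i) is not asserted to be attained. Note also that $\Gamma(\mathcal F)$ depends on neither $d_z$ nor $\kappa$. One context variable with a known uniform law already produces the full difficulty.

### 3.3 Global Optimality by Linear Programming

Algorithm 1 need not be computationally practical. For two important classes it can be replaced by a linear program. As in [CGD], call $f$ *$\varepsilon$-sensitive* if $W_1(f(x),f(x'))\le\varepsilon\|x-x'\|$ for all $x,x'$. In that case $g_f$ is Lipschitz with constant $L=L_1+\varepsilon L_2$.

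**Algorithm 2** Shape-Corrected Weighted SAA

**Input:** records, context $z$.

1. Draw $\xi_1,\dots,\xi_N$ independently from $\lambda$.
2. Compute $\hat g_j=\sum_i w^i(\xi_j,z)\,l(\xi_j,y^i)$ for each $j$.
3. Minimize $\sum_j|u_j-\hat g_j|$ subject to one of the following systems, imposed for all $j,k$:
   - (S) $u_j-u_k\le L\|\xi_j-\xi_k\|$;
   - (C) $u_k\ge u_j+a_j^{T}(\xi_k-\xi_j)$, with additional variables $a_j\in\mathbb R^d$.
4. Output a point $\xi_j$ with the smallest $u_j$.

Ties are broken by a fixed measurable rule. Step 3 is a standard shape-constrained fit; see Seijo and Sen (2011) for the convex constraints.

THEOREM 3 **(Global consistency).** *Let Assumptions 1 and 2 hold, and let the weights be consistent.*

*(a) For a given $\varepsilon$, Algorithm 2 with (S) is universally consistent for the class of $\varepsilon$-sensitive responses.*

*(b) Algorithm 2 with (C) is universally consistent for the class of responses with convex $g_f$.*

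The program has $O(Nd)$ variables and $O(N^2)$ constraints. Part (a) leaves no residual error proportional to $\varepsilon$, and it covers constrained, non-convex problems. The theorem gives no convergence rate, and the sample size needed for a given accuracy may be large.

## 4 Consequences for Common Model Classes

### 4.1 Unknown Sensitivity

One might try to avoid knowing $\varepsilon$ by letting $L$ grow slowly in Algorithm 2. This fails in general, and so does every other method. Define

$$\underline g(x)=\min_{\mu\in\mathcal Q}\int l(x,y)\,\mu(dy),\qquad \overline g(x)=\max_{\mu\in\mathcal Q}\int l(x,y)\,\mu(dy),\qquad \Delta=\min_{\mathcal X}\overline g-\min_{\mathcal X}\underline g .$$

A minimizer of $\overline g$ uses no data and has regret at most $\Delta$ under every $\mathcal Q$-valued response.

COROLLARY 1 **(Universal approximation prevents consistency).** *Let Assumptions 1–3 hold. Suppose every $\mathcal Q$-valued response is a uniform limit of $\mathcal Q$-valued members of $\mathcal F$. Then*

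$$\Delta/4\le\inf_M R(M)\le\Delta .$$

Since $\mathcal Q$ is convex, smooth partitions of unity verify the approximation condition for the responses that are $\varepsilon$-sensitive for some finite $\varepsilon$. They also verify it for the responses that are infinitely differentiable in $x$. By the last sentence of Theorem 2, the lower bound already holds on instances where one finite $\varepsilon$ serves all contexts.

EXAMPLE 1 (QUADRATIC LOSS). Let $\mathcal X=[0,1]$, $\Omega=\{0,1\}$, $l(x,y)=(x-y)^2$ and $\kappa<1/3$. Let $\mathcal F$ consist of the constant responses and the smooth responses with success probabilities in $[1/4,3/4]$. Assumption 3 holds with uniform $\nu$, $c=1/2$, $C=3/2$ and $K=1$. Here $\Delta=1/4-3/16$, so every method has $R(M)\ge1/64$.

### 4.2 Shape Restrictions

COROLLARY 2 **(Quasi-convex costs).** *Under Assumptions 1 and 2, a universally consistent method exists for the class of responses with quasi-convex $g_f$.*

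This condition concerns the expected cost. Example 1 shows that convexity of the loss cannot replace it.

EXAMPLE 2 (NEWSVENDOR PRICING). Let $x=(p,q)\in[\underline p,\overline p]\times[0,\overline q]$ and $\Omega\subset[0,\infty)$. Let

$$l(p,q,y)=-p(y\wedge q)+c_0q-s(q-y)^+,\qquad s\le\underline p<c_0 .$$

Let $\mathcal F$ consist of the responses that depend only on $p$ and are stochastically nonincreasing in $p$. Every selection of exact minimizers is well posed (Section EC.4). Under overlap, Algorithm 1 is therefore universally consistent.

COROLLARY 3 **(Two separations).** *Let Assumptions 1 and 2 hold with $\Omega=\{0,1\}$, $l(x,y)=y$ and $\kappa<1/3$. In each part, $\mathcal F$ consists of the constant responses and the stated costs $g_f:\mathcal X\to[1/4,3/4]$.*

*(a) If $d\ge2$, no method is universally consistent for the smooth costs whose only stationary point on $\mathcal X$ is the global minimizer.*

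*(b) For the continuous quasi-convex costs, the optimal decision can be learned, but no estimator of the optimal cost $\min g_{f_z}$ is consistent in probability on every instance.*

### 4.3 Recorded Logging Densities

The following is a routine application of inverse propensity weighting; see Kallus and Zhou (2018) for continuous decisions. We include it to locate the source of the obstruction.

PROPOSITION 1. *Let Assumptions 1 and 2 hold. If each record also contains $\pi(x^i\mid z^i)$, there is a universally consistent method for the class of all responses.*

## 5 Conclusion and Future Directions

Under Assumptions 1–3, consistent learning of (1) from logs is equivalent to a deterministic property: the existence of a selection of minimizers that withstands perturbations that are small on average. The instability index gives the best worst-case limiting regret.

Two limitations suggest further work. First, the converse uses instances that are discontinuous in the context, as Stone's theorem permits. It does not apply when joint smoothness is assumed, and intermediate assumptions on the context remain to be classified. Second, we do not determine the exact regret for nearly deterministic outcomes, or for a known overlap constant $\kappa\ge c/C$.

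## References

Aronow, P. M., J. M. Robins, T. Saarinen, F. Sävje, J. Sekhon. 2021. Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.

Bakushinskii, A. B. 1984. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24 (4), 181–182.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3), 1025–1044.

Bertsimas, D., C. McCord. 2018. Optimization over continuous and multi-dimensional decisions with observational data. *Neural Information Processing Systems*.

Boeken, P., E. Skapinakis, K. Genin, J. M. Mooij. 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Brattka, V. 2018. A Galois connection between Turing jumps and limits. *Logical Methods in Computer Science*, 14 (3).

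[CGD] *Tackling Decision Dependency in Contextual Stochastic Optimization*. Manuscript.

Dembo, A., Y. Peres. 1994. A topological criterion for hypothesis testing. *Annals of Statistics*, 22 (1), 106–117.

Friedberg, R. 1957. A criterion for completeness of degrees of unsolvability. *Journal of Symbolic Logic*, 22 (2), 159–160.

Györfi, L., M. Kohler, A. Krzyżak, H. Walk. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kallus, N., A. Zhou. 2018. Policy evaluation and optimization with continuous treatments. arXiv:1802.06037.

Maclaren, O. J., R. Nicholson. 2019. What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.

Michael, E. 1959. A theorem on semi-continuous set-valued functions. *Duke Mathematical Journal*, 26, 647–651.

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *International Conference on Machine Learning*.

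Robins, J. M., Y. Ritov. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16 (3), 285–319.

Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer.

Seijo, E., B. Sen. 2011. Nonparametric least squares estimation of a multivariate convex regression function. *Annals of Statistics*, 39 (3), 1633–1657.

Shah, R. D., J. Peters. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48 (3), 1514–1538.

Stone, C. J. 1977. Consistent nonparametric regression. *Annals of Statistics*, 5 (4), 595–620.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

Sutherland, D. J. 2026. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

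---

# E-Companion

## EC.1 Proof of Theorem 1

LEMMA EC.1. *For consistent weights, $\mathbb E\,D(\hat f_{N,z},f_z)\to0$ on every instance.*

*Proof.* The 1-Lipschitz functions on $\Omega$ that vanish at a fixed point have a finite uniform $\delta$-net $\varphi_1,\dots,\varphi_n$. By Kantorovich–Rubinstein duality,

$$W_1(\mu,\mu')\le2\delta+\sum_{j\le n}\Big|\int\varphi_j\,d(\mu-\mu')\Big|.$$

Since $\delta$ is arbitrary, (4) gives $\mathbb E\,W_1(\hat f_{N,z}(x),f_z(x))\to0$ for $x\sim\pi(\cdot\mid z)$. By overlap, this expectation is at least $\kappa\,\mathbb E\,D(\hat f_{N,z},f_z)$. ∎

By the triangle inequality and the choice of $\hat h_N$,

$$D(\hat h_N,f_z)\le2D(\hat f_{N,z},f_z)+\min_{j\le N}D(h_j,f_z).$$

The right side tends to zero in probability. Since $\hat h_N$ takes finitely many values, the algorithm is measurable for every $A$.

Choose a subsequence along which the expected regret tends to its limit superior. Pass to a further subsequence along which $\hat h_N\to f_z$ almost surely. Along it, $\limsup r_{f_z}(A(\hat h_N))\le\gamma(A)$ almost surely. Regret is bounded, so the reverse Fatou lemma completes the proof. ∎

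## EC.2 Proof of Theorem 2

Fix the method $M$. It suffices to treat $\eta<1/2$ so small that

$$(1-\eta)c>\kappa C. \tag{EC.1}$$

In particular, $1-\eta>\kappa$. We take $z$ uniform on $[0,1]$. Further independent uniform coordinates can be absorbed into the randomization of $M$.

### EC.2.1 Profiles and Backgrounds

Identify the members of $\mathcal Q$ with their Lipschitz densities. By the Arzelà–Ascoli theorem, $\mathcal Q$ is compact in the uniform norm. The $L^1(\nu)$ and $W_1$ distances are weaker metrics on $\mathcal Q$, so all three are uniformly equivalent there.

Let $\mathcal F_0$ be the set of $\mathcal Q$-valued members of $\mathcal F$. It is closed in $\mathcal F$: a $D$-limit of its members is $\mathcal Q$-valued almost everywhere, and hence everywhere by continuity. Each $f\in\mathcal F_0$ has a jointly continuous density $f(y;x)$.

A *profile* is a probability density $\psi(x,y)=\pi(x)f(y;x)$ with respect to $\lambda\otimes\nu$, where $f$ is a response. Inequalities between densities hold almost everywhere. A profile is

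- *regular* if $f\in\mathcal F_0$ and $\pi\ge1-\eta$;
- *inert* if $f$ is constant and $\pi\ge\kappa$.

Note that $\psi'\ge(1-\delta)\psi$ implies $\mathrm{TV}(\psi,\psi')\le\delta$.

A *background* $b$ is a Borel map on $[0,1]$ with countably many values, each of which is an inert profile or the symbol $*$. We require the set $S(b)=\{z:b(z)=*\}$ to have positive measure. Put

$$\operatorname{dist}(b,b')=\big|\{z:b(z)\ne b'(z)\}\big|.$$

For any probability density $\psi$, the pair $(b,\psi)$ defines a law for one record. Given $z$, the pair $(x,y)$ has density $\psi$ if $z\in S(b)$, and density $b(z)$ otherwise. If $\psi$ is regular, this is an instance by Assumption 3(b), and it has at most one non-constant response.

Let $\alpha_N(b,\psi)\in\mathcal P(\mathcal X)$ be the law of $\hat x_N$ when the records come from $(b,\psi)$ and the fresh context is uniform on $S(b)$. If $|S(b)|\ge1/2$, coupling the records and the fresh context gives

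$$\mathrm{TV}\big(\alpha_N(b,\psi),\alpha_N(b',\psi')\big)\le(N+2)\operatorname{dist}(b,b')+N\,\mathrm{TV}(\psi,\psi'). \tag{EC.2}$$

When $b=b'$, this holds without the condition on $|S(b)|$.

### EC.2.2 Two Operations on Instances

LEMMA EC.2 **(Changing the response).** *Let $\psi=\pi h$ be a profile with $h\in\mathcal F_0$, and let $\delta>0$. There is $\rho>0$ such that every $f\in\mathcal F_0$ with $D(f,h)\le\rho$ is the response of a profile $\psi_f\ge(1-\delta)\psi$.*

*Proof.* Set

$$t_f(x)=\max_{y\in\Omega}\frac{h(y;x)}{f(y;x)}\in[1,C/c],\qquad T_f=\int t_f\,\pi\,d\lambda,\qquad \psi_f=\frac{t_f\,\pi}{T_f}\,f .$$

Then $\psi_f$ is a profile and $\psi_f\ge\psi/T_f$. If $D(f,h)\to0$, the equivalence of metrics on $\mathcal Q$ gives $t_f\to1$ in $\lambda$-measure. Dominated convergence then gives $T_f\to1$. ∎

LEMMA EC.3 **(Imitating the change).** *For each $m\in(0,1)$ there is $\delta_0(m)\in(0,m)$ with the following property. Let $\psi,\psi'$ be regular profiles with $\psi'\ge(1-\delta_0(m))\psi$. For every background $b'$, every $N$ and every open set $U\ni\alpha_N(b',\psi')$, there is a background $b''$ with*

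$$\operatorname{dist}(b',b'')\le m\qquad\text{and}\qquad\alpha_N(b'',\psi)\in U .$$

*Proof. Step 1: the remainder has overlap.* Define $J$ by $\psi'=(1-m)\psi+mJ$. It integrates to one, and

$$J\ge(1-\delta_0/m)\psi\ge(1-\delta_0/m)(1-\eta)c>0 .$$

Let a bar denote the $y$-marginal. The densities $\bar\psi$ and $\bar\psi'$ are mixtures of members of $\mathcal Q$, so they lie in $\mathcal Q$. Their $L^1$ distance is at most $2\delta_0$. Hence $\|\bar\psi'-\bar\psi\|_\infty\le\omega(\delta_0)$, where $\omega$ depends only on $\mathcal Q$ and $\omega(0+)=0$. It follows that

$$\bar J=\bar\psi+(\bar\psi'-\bar\psi)/m\le C+\omega(\delta_0)/m .$$

By (EC.1), we can choose $\delta_0(m)$, independently of the profiles, so that

$$J(x,y)\ge\kappa\,\bar J(y). \tag{EC.3}$$

*Step 2: the remainder is nearly a mixture of inert profiles.* Partition $\Omega$ by dyadic cubes and discard the $\nu$-null cells. Call the remaining cells $\Omega_1,\dots,\Omega_n$. Put

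$$J_i(x)=\int_{\Omega_i}J(x,y)\,\nu(dy),\qquad\theta_i=\int J_i\,d\lambda,\qquad\chi_i(x,y)=\frac{J_i(x)}{\theta_i}\cdot\frac{\mathbb 1_{\Omega_i}(y)}{\nu(\Omega_i)} .$$

Integrating (EC.3) over $\Omega_i$ gives $J_i\ge\kappa\theta_i>0$, so each $\chi_i$ is inert.

By martingale convergence, $\sum_i\theta_i\chi_i\to J$ in $L^1$ as the partition is refined. By (EC.2), we can fix a partition for which

$$\tilde\psi=(1-m)\psi+m\sum_i\theta_i\chi_i\quad\text{satisfies}\quad\alpha_N(b',\tilde\psi)\in U .$$

*Step 3: the context generates the mixture.* Divide $[0,1)$ into intervals $I_0,I_1,\dots,I_n$ of lengths $1-m,m\theta_1,\dots,m\theta_n$. For a positive integer $t$, let $E_i^t$ be the set of $z\in[0,1]$ for which the fractional part of $tz$ lies in $I_i$.

Write $S'=S(b')$. Let $b^t=\chi_i$ on $S'\cap E_i^t$ for $i\ge1$, and let $b^t=b'$ elsewhere. Then $\operatorname{dist}(b',b^t)\le m$. With $\chi_0=\psi$, the density of one record under $(b^t,\psi)$ is

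$$\mathbb 1_{[0,1]\setminus S'}(z)\,b'(z)(x,y)+\mathbb 1_{S'}(z)\sum_{i=0}^n\mathbb 1_{E_i^t}(z)\,\chi_i(x,y).$$

The density of the fresh context is $\mathbb 1_{S'}\mathbb 1_{E_0^t}/|S(b^t)|$.

As $t\to\infty$, $\mathbb 1_{E_i^t}$ converges weak-$*$ in $L^\infty[0,1]$ to the constant $|I_i|$. Products of these indicators in distinct variables converge weak-$*$ to the products of the constants. Both facts are immediate when tested on boxes, and they extend to all integrable test functions by density. In particular, $|S(b^t)|\to(1-m)|S'|>0$.

Fix a Borel set $B\subset\mathcal X$. Expand the product of the $N$ record densities and integrate out all decisions and outcomes. This writes $|S(b^t)|\,\alpha_N(b^t,\psi)(B)$ as a finite sum of integrals over the $N+1$ contexts. Each integrand is a fixed bounded function times a product of indicators of the above kind.

In the limit, each $\mathbb 1_{E_i^t}$ is therefore replaced by $|I_i|$. This gives $\alpha_N(b^t,\psi)(B)\to\alpha_N(b',\tilde\psi)(B)$. Take $b''=b^t$ for large $t$. ∎

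### EC.2.3 Construction of the Selection

PROPOSITION EC.1. *There is a map $A:\mathcal F_0\to\mathcal P(\mathcal X)$ with the following property. Whenever $f_k\to f$ in $\mathcal F_0$ and $A(f_k)\to\alpha$, there are a background $b$ with $|S(b)|\ge1-\eta$ and a regular profile $\psi$ with response $f$ such that $\alpha$ is a cluster point of $(\alpha_N(b,\psi))_{N\ge1}$.*

*Proof.* Let $U_1,U_2,\dots$ list a countable base of $\mathcal P(\mathcal X)$, with each member appearing infinitely often.

*Step 1: the tree.* A node $v$ at depth $j\ge1$ has an input $(h_v,\psi_v,b_v^0,\beta_v)$. Here $h_v\in\mathcal F_0$, $\psi_v$ is a profile with response $h_v$, $b_v^0$ is a background, and $\beta_v>0$ is a budget.

At depth one there is a node for each $h\in\mathcal F_0$. Its profile has $\pi\equiv1$, its background is identically $*$, and its budget is $\eta/2$. A node $v$ at depth $j$ is processed as follows.

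1. Suppose there are $N\ge j$ and a background $b$ with $\operatorname{dist}(b,b_v^0)\le\beta_v$ and $\alpha_N(b,\psi_v)\in U_j$. Then call $v$ *marked*, and fix such a pair $(N_v,b_v)$. Otherwise put $b_v=b_v^0$.

2. Choose $0<\delta_v\le\delta_0(\beta_v/2)$. If $v$ is marked, use (EC.2) to make $\delta_v$ so small that $\alpha_{N_v}(b',\psi')\in U_j$ whenever $\operatorname{dist}(b',b_v)\le\delta_v$ and $\psi'\ge(1-\delta_v)\psi_v$.

3. Apply Lemma EC.2 to $\psi_v$ and $\delta_v/2$, and take its radius $\rho_v$ to be at most $1/j$. Define
$$B_v=\{f\in\mathcal F_0:D(f,h_v)<\rho_v\},\qquad \overline B_v=\{f\in\mathcal F_0:D(f,h_v)\le\rho_v\}.$$
For each $f\in\overline B_v$, create a child with input $(f,\psi_f,b_v,\delta_v/2)$.

Along a branch $v_1,v_2,\dots$, index these objects by depth. Since $\delta_j\le\beta_j/2$, we have $\beta_{j+1}=\delta_j/2\le\beta_j/4$. Hence

$$\sum_{i\ge1}\beta_i\le\eta,\qquad\sum_{i>j}\beta_i\le\delta_j,\qquad\operatorname{dist}(b_{j+1},b_j)\le\beta_{j+1},\qquad\psi_{j+1}\ge(1-\beta_{j+1})\psi_j. \tag{EC.4}$$

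By induction, $|S(b_j)|\ge1-\eta$ and $\psi_j\ge(1-\eta)\psi_1$. The first bound justifies the use of (EC.2). Integrating the second over $y$ shows that $\psi_j$ is regular.

The open balls $B_u$ of the children $u$ of $v$ cover $\overline B_v$. By separability, countably many of them cover it. Keep only those children, and number them. In the same way, keep and number countably many depth-one nodes whose open balls cover $\mathcal F_0$.

*Step 2: the instance of a branch.* Say that a branch *leads to* $f\in\mathcal F_0$ if $f\in\overline B_{v_j}$ for every $j$. Consider such a branch.

By (EC.4) and the Borel–Cantelli lemma, $b_j(z)$ is eventually constant for almost every $z$. Let $b_\infty$ be the limit, set to $*$ on the exceptional set. The profiles are Cauchy in $L^1$, with some limit $\psi_\infty$. From (EC.4),

$$\operatorname{dist}(b_\infty,b_j)\le\delta_j,\qquad\psi_\infty\ge(1-\delta_j)\psi_j,\qquad|S(b_\infty)|\ge1-\eta. \tag{EC.5}$$

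The logging densities $\pi_j$ converge in $L^1$ to some $\pi_\infty\ge1-\eta$. Since $D(h_j,f)\le1/j$, the bounded functions $x\mapsto\|h_j(\cdot;x)-f(\cdot;x)\|_\infty$ tend to zero in measure. Therefore $\psi_\infty=\pi_\infty f$, which is a regular profile with response $f$.

Call $(\alpha_N(b_\infty,\psi_\infty))_{N\ge1}$ the *output sequence* of the branch.

*Step 3: marks determine outputs.* We claim that

$$v_j\text{ is marked}\iff\alpha_N(b_\infty,\psi_\infty)\in U_j\ \text{ for some }N\ge j. \tag{EC.6}$$

The forward implication follows from (EC.5) and the choice of $\delta_j$.

Conversely, suppose the right side holds and $v_j$ is unmarked, so that $b_j=b_j^0$. Apply Lemma EC.3 with $m=\beta_j/2$, $\psi=\psi_j$, $\psi'=\psi_\infty$ and $b'=b_\infty$. It gives a background $b''$ with

$$\alpha_N(b'',\psi_j)\in U_j,\qquad\operatorname{dist}(b'',b_j^0)\le\beta_j/2+\delta_j\le\beta_j .$$

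Then $v_j$ meets the marking condition, which is a contradiction.

*Step 4: the selection.* For $f\in\mathcal F_0$, define its *canonical branch* by always taking the lowest-numbered available node whose open ball contains $f$. This branch leads to $f$. Let $A(f)$ be any cluster point of its output sequence.

Now let $f_k\to f$ and $A(f_k)\to\alpha$. We construct a branch $v_1,v_2,\dots$ leading to $f$, together with infinite index sets $\mathcal K_1\supset\mathcal K_2\supset\cdots$. They will be such that the canonical branch of $f_k$ passes through $v_j$ for every $k\in\mathcal K_j$.

Suppose $v_j$ and $\mathcal K_j$ have been chosen, with $f\in\overline B_{v_j}$. Some child $u$ of $v_j$ has $f\in B_u$, so $f_k\in B_u$ for all large $k$. For large $k\in\mathcal K_j$, the canonical branch of $f_k$ therefore continues to a child numbered no higher than $u$. One such child occurs for infinitely many $k$. Call it $v_{j+1}$, and call the set of those indices $\mathcal K_{j+1}$. Passing to the limit gives $f\in\overline B_{v_{j+1}}$. The same argument starts the induction at depth one.

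Consider any $j$ with $\alpha\in U_j$, and choose $k\in\mathcal K_j$ with $A(f_k)\in U_j$. The output sequence of the canonical branch of $f_k$ visits $U_j$ infinitely often. By (EC.6), $v_j$ is marked. Applying (EC.6) to the constructed branch shows that its output sequence visits $U_j$ at some $N\ge j$.

Every basic neighborhood of $\alpha$ equals $U_j$ for arbitrarily large $j$. Hence $\alpha$ is a cluster point of that sequence, and Step 2 supplies the required $b$ and $\psi$. ∎

The construction does not use the loss. It applies unchanged to methods whose outputs lie in any compact metric space.

### EC.2.4 Completion of the Proof

Take $A$ from Proposition EC.1. By Assumption 3(a), each $f\in\mathcal F\setminus\mathcal F_0$ is constant. For such $f$, let $A(f)$ be a point mass at a minimizer of $g_f$.

Let $f_k\to f$ in $\mathcal F$. Pass to a subsequence along which $r_f(A(f_k))$ tends to its limit superior and $A(f_k)$ tends to some $\alpha$. After a further extraction, one of two cases holds.

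*Case 1: every $f_k$ lies in $\mathcal F_0$.* Then $f\in\mathcal F_0$. On the instance $(b,\psi)$ of Proposition EC.1, the expected regret of $M$ is at least $|S(b)|\,r_f(\alpha_N(b,\psi))$, because regret is nonnegative. The function $r_f$ is continuous on $\mathcal P(\mathcal X)$, and $\alpha$ is a cluster point. Hence

$$R(M)\ge(1-\eta)\,r_f(\alpha)=(1-\eta)\lim_k r_f(A(f_k)).$$

*Case 2: no $f_k$ lies in $\mathcal F_0$.* Then all $f_k$ are constant, and so is $f$. It follows that $\|g_{f_k}-g_f\|_\infty\le L_2D(f_k,f)\to0$, so $r_f(A(f_k))\to0$.

This proves (5), using only instances of the restricted kind. Letting $\eta\downarrow0$ gives $\Gamma(\mathcal F)\le R(M)$, and Theorem 1 then gives (i). If $R(M)=0$, then (5) produces a well-posed selection. Theorem 1 gives the reverse implication in (ii). ∎

## EC.3 Proofs of Theorem 3 and Corollary 2

The next lemma is an epi-convergence argument in the style of Rockafellar and Wets (1998, Chapter 7).

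LEMMA EC.4. *Let $g$ and $u_k$ be continuous on $\mathcal X$. Let $\lambda_k\to\lambda$ weakly, and suppose $\int|u_k-g|\,d\lambda_k\to0$. Let $x_k$ minimize $u_k$ over the support of $\lambda_k$.*

*(a) For every $x\in\mathcal X$ there are points $x^{(k)}\in\operatorname{supp}\lambda_k$ with $x^{(k)}\to x$ and $u_k(x^{(k)})\to g(x)$. In particular, $\limsup_k u_k(x_k)\le\min g$.*

*(b) If all $u_k$ are $L$-Lipschitz, or all are quasi-convex, then $g(x_k)\to\min g$.*

*Proof.* (a) Every relatively open ball $O$ about $x$ satisfies $\liminf\lambda_k(O)\ge\lambda(O)>0$. Hence the infimum of $|u_k-g|$ over $O\cap\operatorname{supp}\lambda_k$ tends to zero. Shrink $O$ sufficiently slowly and use the continuity of $g$. The last assertion follows by taking $x$ to be a minimizer of $g$.

(b) It suffices to treat a subsequence with $x_k\to\bar x$. In the Lipschitz case,

$$g(\bar x)=\lim u_k(\bar x^{(k)})=\lim u_k(x_k)\le\min g .$$

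In the quasi-convex case, fix $\delta>0$. Choose affinely independent points $v_0,\dots,v_d\in\mathcal X$ with $g(v_i)<\min g+\delta$. For large $k$, we have $u_k\le\min g+\delta$ at $x_k,v_0^{(k)},\dots,v_d^{(k)}$, and hence on their convex hull.

Let $x$ be an interior point of the convex hull of $\bar x,v_0,\dots,v_d$. A fixed neighborhood of $x$ lies in the preceding hulls for all large $k$. Therefore $g(x)=\lim u_k(x^{(k)})\le\min g+\delta$. Such points $x$ approach $\bar x$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 3.** Write $g=g_{f_z}$. The vector $(g(\xi_j))_j$ is feasible in Step 3 of Algorithm 2. In the convex case this holds because the $\xi_j$ are almost surely interior points, where subgradients exist. Optimality of $u$ and Lemma EC.1 give

$$\mathbb E\,\frac1N\sum_j|u_j-g(\xi_j)|\le2\,\mathbb E\,\frac1N\sum_j|\hat g_j-g(\xi_j)|\le2L_2\,\mathbb E\,D(\hat f_{N,z},f_z)\to0 .$$

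Under (S), the fitted values extend to the $L$-Lipschitz function $\min_j\{u_j+L\|x-\xi_j\|\}$. Under (C), they extend to the convex function $\max_j\{u_j+a_j^T(x-\xi_j)\}$.

Realize the $\xi_j$ as one infinite independent sequence. Their empirical measures converge weakly to $\lambda$ almost surely. Every subsequence of sample sizes has a further subsequence along which the average error above tends to zero almost surely. Along it, Lemma EC.4(b) shows that the regret tends to zero almost surely. Bounded convergence completes the proof. ∎

**Proof of Corollary 2.** If $f_k\to f$, then $g_{f_k}\to g_f$ in $L^1(\lambda)$. By Lemma EC.4(b) with $\lambda_k=\lambda$, any choice of exact minimizers is well posed. Apply Theorem 1. ∎

## EC.4 Remaining Proofs

**Proof of Corollary 1.** For the upper bound, select a minimizer of $\overline g$ on $\mathcal F_0$ and an exact minimizer elsewhere. Splitting into the two cases of Section EC.2.4 gives $\gamma(A)\le\Delta$.

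For the lower bound, assume $\Delta>0$ and fix $0<\zeta<\Delta/6$. Let $a=\min\underline g$ be attained at $x_0\in\mathcal X$ and $\mu_0\in\mathcal Q$. Gluing local maximizers by a partition of unity gives a $\mathcal Q$-valued response $f^+$ with

$$g_{f^+}\ge\overline g-\zeta\ge a+\Delta-\zeta .$$

Choose $x_1\ne x_0$ with $\int l(x_1,y)\,\mu_0(dy)<a+\Delta/2$. Choose a continuous $\varphi:\mathcal X\to[0,1]$ with $\varphi(x_0)=0$ and $\varphi(x_1)=1$.

The minimum cost of the response $(1-t\varphi)f^++t\varphi\mu_0$ is continuous in $t$. It exceeds $a+\Delta/2$ at $t=0$ and is below that value at $t=1$, so it equals $a+\Delta/2$ for some $t$. Uniform approximation gives $f\in\mathcal F_0$ with

$$|\min g_f-a-\Delta/2|\le\zeta,\qquad g_f(x_0)\ge a+\Delta-2\zeta .$$

Let $\varphi_k(x)=(1-k\|x-x_0\|)^+$ and $O_k=\{\varphi_k>0\}$. Choose $f_k\in\mathcal F_0$ uniformly within $1/k$ of $(1-\varphi_k)f+\varphi_k\mu_0$. Then $f_k\to f$ and $g_{f_k}(x_0)\to a$. Therefore

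$$r_f\ge\Delta/2-3\zeta-o(1)\ \text{ on }O_k,\qquad r_{f_k}\ge\Delta/2-\zeta-o(1)\ \text{ off }O_k .$$

Let $A$ be any selection, and pass to a subsequence with $A(f_k)(O_k)\to\tau$. The sequence $f_k\to f$ gives $\gamma(A)\ge\tau(\Delta/2-3\zeta)$. Constant sequences give $\gamma(A)\ge r_{f_k}(A(f_k))$ for each $k$, and hence $\gamma(A)\ge(1-\tau)(\Delta/2-\zeta)$.

Since $\max\{\tau,1-\tau\}\ge1/2$ and $\zeta$ is arbitrary, $\Gamma(\mathcal F)\ge\Delta/4$. Apply Theorem 2. ∎

**Proof for Example 2.** Write

$$g_f(p,q)=(c_0-s)q-(p-s)H_f(p,q),\qquad H_f(p,q)=\int(y\wedge q)\,f(dy;p).$$

The function $H_f$ is continuous, nonincreasing in $p$, 1-Lipschitz in $q$, and at most $q$.

Let $f_k\to f$, and let minimizers $x_k$ of $g_{f_k}$ converge along a subsequence to $(p^\circ,q^\circ)$. By compactness, it suffices to show that this limit minimizes $g_f$. Lemma EC.4(a) gives

$$\limsup g_{f_k}(x_k)\le\min g_f\le0,$$

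where the last inequality follows by ordering nothing.

Suppose $p^\circ>\underline p$, and fix $p\in[\underline p,p^\circ)$. Since $H_{f_k}\to H_f$ in $L^1(\lambda)$, Lemma EC.4(a) provides points tending to $(p,q^\circ)$ at which $H_{f_k}$ tends to $H_f(p,q^\circ)$. Monotonicity and the Lipschitz bound give $\limsup H_{f_k}(x_k)\le H_f(p,q^\circ)$. Letting $p\uparrow p^\circ$, we obtain

$$g_f(p^\circ,q^\circ)\le\liminf g_{f_k}(x_k)\le\min g_f .$$

Suppose instead that $p^\circ=\underline p$. The bound $H_{f_k}\le q$ gives $\liminf g_{f_k}(x_k)\ge(c_0-\underline p)q^\circ$. Hence $q^\circ=0$ and $\min g_f=0=g_f(p^\circ,q^\circ)$. ∎

**Proof of Corollary 3.** Assumption 3 holds with the constants of Example 1. A response is determined by its cost, and $D(f,h)=\|g_f-g_h\|_{L^1(\lambda)}$.

(a) Take distinct interior points $x^*$ and $x_0$. Let $g(x)=1/4+a\|x-x^*\|^2$ with $a>0$ small.

For large $k$, multiply the constant vector field $x^*-x_0$ by a smooth cutoff that equals one on the segment $[x_0,x^*]$ and vanishes outside its $1/k$-neighborhood. The time-one flow $\Phi_k$ is a diffeomorphism of $\mathcal X$. It maps $x_0$ to $x^*$ and is the identity outside that neighborhood, in particular near the boundary of $\mathcal X$.

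Thus $g\circ\Phi_k$ belongs to the class and has the unique minimizer $x_0$. Since $d\ge2$, the volume of the neighborhood tends to zero, so $g\circ\Phi_k\to g$ in $L^1$. A well-posed selection would have to choose $x_0$ for every $g\circ\Phi_k$, although $g(x_0)>\min g$. Hence none exists, and Theorem 2(ii) applies.

(b) The decision can be learned by Corollary 2. Suppose the optimal cost had a consistent estimator, which we may clip to $[0,1]$. Apply Proposition EC.1 with output space $[0,1]$.

By consistency, $\alpha_N(b,\psi)\to\delta_{\min g_f}$ for every background $b$ and every regular profile $\psi$ with response $f$. Applying the proposition to constant sequences gives $A(f)=\delta_{\min g_f}$. Applying it to general sequences shows that $f\mapsto\min g_f$ is continuous on $\mathcal F_0$.

However, the quasi-convex costs $\tfrac12-\tfrac14(1-k\|x-x_0\|)^+$ have minimum $1/4$ and converge in $L^1$ to the constant $1/2$. This is a contradiction. ∎

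**Proof of Proposition 1.** Consider policies that draw $x$ uniformly from $\mathcal X\cap B$, where $B$ is a rational ball with $\lambda(\mathcal X\cap B)>0$. Let $B$ depend on $z$ through a finite partition in the algebra generated by dyadic cubes. List the $\lambda$-densities of these countably many policies as $\sigma_j(x\mid z)$, with $\sigma_1\equiv1$. Let $V_j$ be their expected costs.

By continuity, the infimum of the averages of $g_{f_z}$ over these balls is $\min g_{f_z}$. By bounded convergence, finitely many balls come arbitrarily close to this infimum in expectation. The Borel partition that selects the best of them can be approximated in probability by partitions from the dyadic algebra. Hence $\inf_jV_j=\mathbb E\min g_{f_z}$.

The estimate

$$\hat V_j=\frac1N\sum_{i=1}^N\frac{\sigma_j(x^i\mid z^i)}{\pi(x^i\mid z^i)}\,l(x^i,y^i)$$

is unbiased, and its summands are bounded by $\|l\|_\infty\|\sigma_j\|_\infty/\kappa$. Use the policy that minimizes $\hat V_j$ over the indices $j\le N$ with $\|\sigma_j\|_\infty\le N^{1/4}$.

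By Hoeffding's inequality and a union bound, the largest estimation error over these indices has expectation $O(N^{-1/4}\sqrt{\log N})$. Each fixed index is eventually included, so the expected regret tends to zero. ∎
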